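# A singly exponential algorithm for convex multilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods for problems with three or more levels usually assume that each follower faces a convex problem once the reactions of later followers are substituted. We show that this assumption removes an entire exponential from the complexity of the problem. For polynomial data, any number of levels, and convex constraints at every lower level, we compute an exact quantifier-free description of the followers' response map in singly exponential time, or in polynomial space. Neither smooth responses nor bounds on conditioning are required. Without convexity, such descriptions can have doubly exponential degree. As consequences, a nonconvex upper level can be solved globally in polynomial space, and singly exponentially many bits of accuracy suffice at every level. In the strictly convex linear-quadratic case, evaluating the response lies in the counting hierarchy. It is NP-hard under randomized reductions with bound constraints, and PosSLP-complete without constraints.

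## 1 Introduction

Multilevel optimization (MLO) models decisions that are made in sequence by players who anticipate all later reactions. Recent applications, such as tuning the hyperparameters of an adversarially trained model, have drawn attention to problems with more than two levels. Convexity makes each lower-level problem well behaved on its own, but little is known about what it achieves when many constrained levels are stacked.

We study the formulation

$$
\begin{aligned}
\min_{x_1\in X_1}\ & f_1(x_1,\dots,x_L)\\
\text{s.t. }\ & (x_2,\dots,x_L)\in\operatorname*{argmin}_{x_2\in X_2(x_1)} f_2(x_1,\dots,x_L)\\
&\qquad\ddots\\
&\qquad\text{s.t. }\ x_L\in\operatorname*{argmin}_{x_L\in X_L(x_1,\dots,x_{L-1})} f_L(x_1,\dots,x_L).
\end{aligned}
\tag{MLO}
$$

Level $i$ controls $x_i\in\mathbb R^{n_i}$, and its feasible set is

$$X_i(x_{<i})=\{x_i:\ c(x_{\le i})\ge0\ \text{ for all } c\in\mathcal C_i\},$$

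where $\mathcal C_i$ may be empty. Altogether there are $m$ objectives and constraints. They are polynomials of degree at most $d\ge2$ in $N=n_1+\dots+n_L$ variables, with integer coefficients of bit length at most $\tau$. The depth $L\ge2$ is part of the input. The upper level (UL) may be nonconvex.

### 1.1 Multilevel optimization in the literature

Jeroslow [12] proved that multilevel linear programs are hard for the successive classes of the polynomial hierarchy (see also [3]). Sugishita and Carvalho [18] proved matching upper bounds for each fixed depth. They note that the problem is PSPACE-hard for unbounded depth, and ask whether it belongs to PSPACE. For polynomial data, two levels already produce arbitrary semialgebraic objectives [4].

The general exact method is real quantifier elimination [2, 16]. Its bounds are doubly exponential in $L$, and the construction of Davenport and Heintz [7] shows that this growth does occur. Multiparametric methods [9, 13] build the response map piece by piece. We know of no singly exponential bound for them at unbounded depth.

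**Multilevel optimization for machine learning.** Sato, Tanaka, and Takeda [17] gave a gradient method for problems with unique responses. Wang and Ma [20] treat chains in which each follower reacts to its predecessor without anticipating its successors. Our starting point is the work of Giovannelli, Kent, and Vicente [10]. They state a constrained trilevel problem and analyze a stochastic gradient method for its unconstrained version, assuming strong convexity of the lowest objective and of the *reduced* middle objective. They ask how the accuracy needed at one level affects the accuracy needed below it in general hierarchies. We retain their type of convexity assumption, restore the constraints, and allow any depth.

### 1.2 Contributions of this paper

Our main result, Theorem 3.2, computes the exact response map in time $\tau^{O(1)}(md)^{N^{O(1)}}$, where the implied constants do not depend on $L$. To our knowledge, this is the first singly exponential bound for constrained convex hierarchies of unbounded depth. It yields a polynomial-space algorithm for global optimization (Corollary 3.3) and bounds the propagation of accuracy between levels (Corollary 3.4). Theorem 4.1 gives finer upper and lower bounds for linear-quadratic problems.

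The main observation is that convex minimization acts *linearly* on response graphs when points are counted modulo two. Linear calculi for sets and their limits are familiar from constructible functions [15] and signed decompositions of polytopes [14]. We also borrow infinitesimal deformations, separating linear forms, and Thom encodings from real algebraic geometry [2, 16].

## 2 Convex multilevel optimization

Let $\Omega_i$ be the set of all $x_{\le i}$ that satisfy the constraints of levels $1,\dots,i$, and let $\Omega_i^\circ$ be the set where they all hold strictly. The *response map* $Y_i:\Omega_i\to\mathbb R^N$ completes the first $i$ decisions with the optimal reactions of the remaining levels. Starting from $Y_L(x)=x$, define

$$
F_i=f_i\circ Y_i,\qquad y_i(u)=\operatorname*{argmin}_{x_i\in X_i(u)}F_i(u,x_i),\qquad Y_{i-1}(u)=Y_i(u,y_i(u)).
$$

The assumptions of Subsection 3.1 make these maps well defined, and (MLO) reduces to minimizing $F_1$ over $\Omega_1$. We write $\xi_1,\dots,\xi_N$ for the scalar coordinates of $x$, and set $k_i=n_1+\dots+n_i$.

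### 2.1 The parity elimination method

Consider a single scalar decision $t$. As $t$ varies, the later reactions trace a continuous curve, and the part of this curve on which the objective decreases is an arc ending at the optimum. Suppose that the curve is given in pieces, possibly with spurious pieces that each occur an even number of times. Keep the descending part of every piece and add all endpoints modulo two. The junctions and spurious pieces cancel, leaving the optimum and the left end of the curve. A barrier lets us discard the latter.

No two pieces are ever compared. The calculation can therefore be performed on one polynomial system, without duplicating variables.

A *regular system at stage $k$* consists of polynomials $h=(h_{k+1},\dots,h_N)$ and a finite list $\mathcal P$ of polynomials, all in $x$ and some positive parameters $\alpha$. We require $J^2\in\mathcal P$, where $A=(\partial h_a/\partial\xi_b)_{a,b>k}$ and $J=\det A$ (so $J=1$ if $k=N$). For $v\in\mathbb R^k$, the solution set

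$$
Z(v;\alpha)=\{x:\ (\xi_1,\dots,\xi_k)=v,\ \ h=0,\ \ p>0\ \text{ for all }p\in\mathcal P\}
$$

is finite, because every solution is nondegenerate. For level $i$, introduce a parameter $\mu_i$ and put

$$
g_i=f_i+\mu_i\Big(\|x_i\|^2+\sum_{c\in\mathcal C_i}\frac1c\Big),\qquad \Pi_i=\prod_{c\in\mathcal C_i}c .
$$

Note that $\Pi_i^2\nabla g_i$ is polynomial. The parameters are kept in an ordered list.

> **Algorithm 1** (Elimination of a coordinate)
>
> **Input:** A regular system at stage $k$, where $\xi_k$ belongs to level $i$.
>
> 1. Set $W=(0,\dots,0,\ J,\ -\operatorname{adj}(A)\,\partial h/\partial\xi_k)$, with $J$ in position $k$.
> 2. Take new parameters $\rho,\delta,\varepsilon$. Append to $\mathcal P$ the polynomials
> $$c-\delta\ \ (c\in\mathcal C_i),\qquad 1-\delta(1+\|x\|^2),\qquad J^2-\delta\|W\|^2,\qquad \Pi_i^2\big(-J\,\nabla g_i^\top W-\delta J^2\big).$$
> 3. Set $h_k=\prod_{p\in\mathcal P}p-\varepsilon$.
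> 4. Append to $\mathcal P$ the polynomials $c-\rho$ $(c\in\mathcal C_i)$ and the square of the new Jacobian determinant.
> 5. Replace $\alpha$ by $(\rho,\delta,\alpha,\varepsilon)$.

> **Algorithm 2** (Elimination of level $i$)
>
> 1. For $k=k_i,k_i-1,\dots,k_{i-1}+1$, apply Algorithm 1, keeping $\mu_i$ outside the list $\alpha$.
> 2. Replace $\alpha$ by $(\mu_i,\alpha)$.

> **Algorithm 3** (Parity elimination down to level $i$)
>
> 1. Start at stage $N$ with no equations, no parameters, and $\mathcal P=\{1\}\cup\mathcal C_1\cup\dots\cup\mathcal C_L$.
> 2. Apply Algorithm 2 to levels $L,L-1,\dots,i+1$.
>
> **Return** the resulting regular system at stage $k_i$.

The output is interpreted through limits modulo two. For small $\varepsilon>0$, a semialgebraic family of finite sets $S(\varepsilon)$ consists of a fixed number of paths, each of which converges or escapes to infinity as $\varepsilon\downarrow0$. We define $\lim_\varepsilon S$ to be the set of points to which an *odd* number of these paths converge. For $\alpha=(\alpha_1,\dots,\alpha_r)$, we write $\lim_\alpha=\lim_{\alpha_1}\cdots\lim_{\alpha_r}$, so the last parameter tends to zero first.

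## 3 Complexity analysis of the parity elimination method

Throughout the paper, constants in $O(\cdot)$ are absolute and $\|\cdot\|$ is the Euclidean norm.

### 3.1 Assumptions on the multilevel problem

The first assumption is Slater's condition at the lower levels.

**Assumption 3.1 (Convex constraints).** The set $\Omega_1$ is the closure of $\Omega_1^\circ$. For $i\ge2$ and $u\in\Omega_{i-1}$, the functions $c(u,\cdot)$, $c\in\mathcal C_i$, are concave and are all positive at some common point.

The second weakens the strong convexity assumptions of [10].

**Assumption 3.2 (Convex reduced objectives).** For $i=L,\dots,2$ and $u\in\Omega_{i-1}$, the function $F_i(u,\cdot)$ is convex on $X_i(u)$ and has exactly one minimizer there.

Convexity is required only in a level's own variables. We impose no curvature bound, strict complementarity, or independence of active constraints. The responses need not be differentiable or locally Lipschitz.

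### 3.2 Complexity of the parity elimination method

The first result states that Algorithm 3 is correct and that its output has singly exponential size. All proofs for this subsection are in Appendix C.

**Theorem 3.1 (Parity representation).** *Under Assumptions 3.1–3.2, the system returned by Algorithm 3 satisfies, for almost every $v\in\mathbb R^{k_i}$,*

$$
\lim_\alpha Z(v;\alpha)=\begin{cases}\{Y_i(v)\},&v\in\Omega_i^\circ,\\ \emptyset,&\text{otherwise.}\end{cases}
$$

*It has at most $4N$ parameters. The number and degrees of its polynomials are at most $md\,2^{O(N)}$, and their coefficients have bit length at most $\tau md\,2^{O(N)}$.*

The main theorem removes both the limits and the exceptional set.

**Theorem 3.2 (Singly exponential response maps).** *Under Assumptions 3.1–3.2, the graph of each $Y_i$ is defined by a quantifier-free formula with $(md)^{N^{O(1)}}$ atoms. Its polynomials have degree $(md)^{N^{O(1)}}$ and integer coefficients of bit length $\tau(md)^{N^{O(1)}}$. The formula can be computed in time $\tau^{O(1)}(md)^{N^{O(1)}}$, and also in working space $(N\log(md\tau))^{O(1)}$.*

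**Remark 3.1.** Exponential degree is unavoidable: the objectives $f_i=(x_i-x_{i-1}^2)^2$ give $x_L=x_1^{2^{L-1}}$. Without our assumptions, doubly exponential degree is unavoidable. Following [7], define on $[0,1]^2$

$$
r_0(a,b)=(b-a^2)^2,\qquad r_{k+1}(a,b)=\min_{z\in[0,1]}\ \max_{s\in\{0,1\}}r_k\big(sa+(1-s)z,\ sz+(1-s)b\big).
$$

Then $r_k$ is the value function of $2k$ scalar levels with objectives of degree $O(k)$. By induction, it vanishes exactly on the curve $b=a^{2^{2^k}}$. Any quantifier-free description of its graph therefore has degree at least $2^{2^k}$.

With the response graph available, questions about the UL involve only a bounded number of quantifier alternations.

**Corollary 3.3 (Global optimization with a nonconvex UL).** *Whether an instance satisfies Assumptions 3.1–3.2 can be decided in polynomial space. If it does, one can decide in polynomial space whether some $x_1\in\Omega_1$ has $F_1(x_1)\le\theta$, for a given rational $\theta$. If the optimal value is finite, it is algebraic of degree $(md)^{N^{O(1)}}$.*

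We next address the accuracy question of [10], measuring accuracy by the objective gap. Set $\widetilde Y_L(x)=x$. For $i=L,\dots,2$, let $\widetilde y_i(u)\in X_i(u)$ be any point that minimizes $f_i(\widetilde Y_i(u,\cdot))$ over $X_i(u)$ to within $2^{-b_i}$, and set $\widetilde Y_{i-1}(u)=\widetilde Y_i(u,\widetilde y_i(u))$. Thus each level sees only the inexact reactions of the levels below it.

**Corollary 3.4 (Propagation of accuracy).** *Suppose that Assumptions 3.1–3.2 hold and $\Omega_L$ is bounded. There is $E=(md)^{N^{O(1)}}$ such that, whenever positive integers $b_1,\dots,b_L$ satisfy $b_i\ge E(b_{i-1}+\tau)$ for $i\ge2$,*

$$\|\widetilde Y_1(x_1)-Y_1(x_1)\|\le2^{-b_1}\qquad\text{for all }x_1\in\Omega_1.$$

*In particular, $(b_1+\tau)(md)^{N^{O(1)}}$ bits of accuracy suffice at every level.*

**Remark 3.2.** In this model, exponential growth is necessary, and it affects every level. Take $x_i\in[-1,1]$, $f_i=x_i^2+x_{i+1}$ for $2\le i<L$, and $f_L=x_L^2$. All exact reactions are zero. Fix $k\ge2$ and put $e_i=2^{-2^{i-2}}$. Let level 2 play $-e_2$. For $3\le i\le k$, let level $i$ play $-e_i$ if $x_{i-1}=-e_{i-1}$, and zero otherwise. Let all later levels play zero. Since $e_{i+1}=e_i^2$, every level other than $k$ has gap zero, and level $k$ has gap at most $2^{-2^{k-1}}$. Nevertheless, the error in $x_2$ is $1/2$.

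## 4 Linear-quadratic multilevel problems

Suppose now that the objectives are quadratic, the constraints are affine, and Assumptions 3.1–3.2 hold with strictly convex reduced objectives. The *evaluation problem* asks whether a specified coordinate of $Y_1(x_1)$ is positive, for a given rational $x_1\in\Omega_1$. The assumptions are treated as a promise.

Recall that PosSLP asks whether an integer computed from $1$ by a circuit of additions, subtractions, and multiplications is positive. It belongs to the counting hierarchy CH [1].

**Theorem 4.1 (Linear-quadratic hierarchies).**

*(a) The evaluation problem is in $\oplus\mathrm P^{\mathrm{PosSLP}}\subseteq\mathrm{CH}$.*

*(b) Satisfiability of 3-CNF formulas with at most one satisfying assignment reduces to it in polynomial time. The instances have scalar levels, only bound constraints, and 1-strongly convex reduced objectives. Their dimension $N$ is linear in the number of variables and clauses.*

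*(c) Without constraints, it is polynomial-time many-one equivalent to PosSLP.*

The proof is in Appendix D. By (a), this problem is not PSPACE-hard unless $\mathrm{CH}=\mathrm{PSPACE}$, in contrast with general multilevel linear programming. By (b) and [19], it is NP-hard under randomized reductions. Moreover, the randomized exponential time hypothesis excludes subexponential algorithms for 3-CNF formulas with at most one solution [6], even with linearly many clauses [11]. Under that hypothesis, the exponential factor in our running time cannot be replaced by $2^{o(N)}$.

## 5 Conclusion

Convex polynomial hierarchies have singly exponential complexity at every depth, including when constraints make their responses nonsmooth. The reason is that a convex minimizer can be recovered from the separate pieces of a response graph by cancellation.

The method is a worst-case algebraic algorithm and is not intended for large instances. We have not optimized the exponent $N^{O(1)}$, and we claim no improvement over quantifier elimination for two or three levels. Our proof also leaves open whether uniqueness of the responses, without convexity, suffices for a singly exponential bound.

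---

# Technical Appendices

We use the following standard facts about semialgebraic sets [2, 8]. First-order definitions preserve semialgebraicity. Smooth cylindrical cell decompositions exist for any ordering of the variables. Finite fibers have uniformly bounded cardinality. Functions of one variable are piecewise smooth and monotone. A semialgebraic set is null if and only if it is nowhere dense, and on the line this means that it is finite.

## A Convexity properties

**Lemma A.1 (Continuity).** *Each $Y_i$ is semialgebraic and continuous, and $\Omega_i$ is the closure of $\Omega_i^\circ$.*

**Proof.** Semialgebraicity follows from the definitions. Assume that $Y_i$ is continuous, and let $u_n\to u$ in $\Omega_{i-1}$. Moving $y_i(u)$ slightly toward a Slater point gives a point that is feasible for all nearby parameters. Hence there are $v_n\in X_i(u_n)$ with $v_n\to y_i(u)$.

Suppose that $\|y_i(u_n)-v_n\|\ge r>0$ along a subsequence. Let $w_n$ lie on the segment from $v_n$ to $y_i(u_n)$, at distance $r$ from $v_n$. By convexity, $w_n$ is feasible and $F_i(u_n,w_n)\le F_i(u_n,v_n)$. A limit point of $w_n$ is then a second minimizer at $u$, which is impossible. Thus $y_i$ and $Y_{i-1}$ are continuous.

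The last claim follows by induction on $i$: first move $x_i$ toward a Slater point, and then perturb $x_{<i}$ into $\Omega_{i-1}^\circ$. ∎

Fix $i\ge2$, $u\in\Omega_{i-1}^\circ$, and $\mu_i>0$. Let

$$U=\{x_i:\ c(u,x_i)>0\ \text{ for all }c\in\mathcal C_i\},\qquad G=g_i(Y_i(u,\cdot)).$$

For $0\le j\le n_i$, let $U_j$ be the projection of $U$ onto its first $j$ coordinates. For $z\in U_j$, let $\eta_j(z)$ minimize $G$ over the points of $U$ with these coordinates equal to $z$.

**Lemma A.2 (One coordinate at a time).** *The maps $\eta_j$ are well defined and continuous, and $\eta_0\to y_i(u)$ as $\mu_i\downarrow0$. For $j\ge1$ and $z\in U_{j-1}$, the curve*

$$\gamma(t)=Y_i(u,\eta_j(z,t))$$

*is defined on an open interval $(a,b)$ and has the following properties.*

1. *The function $g_i\circ\gamma$ is strictly convex and has a minimizer $t^*$, with $\gamma(t^*)=Y_i(u,\eta_{j-1}(z))$.*
2. *As $t\downarrow a$, the curve escapes to infinity or converges to a point where some $c\in\mathcal C_i$ vanishes.*

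**Proof.** The set $U$ is open, convex, and dense in $X_i(u)$. The reciprocal of a positive concave function is convex, so $G$ is strictly convex. Since $F_i(u,\cdot)$ is bounded below, the sublevel sets of $G$ are compact subsets of $U$. This gives existence and uniqueness of $\eta_j$.

If $z_n\to z$ in $U_j$, replace the first $j$ coordinates of $\eta_j(z)$ by $z_n$. The resulting points eventually lie in $U$, so $\limsup G(\eta_j(z_n))\le G(\eta_j(z))$. Compactness and uniqueness give continuity.

Comparing $\eta_0$ with an arbitrary point of $U$ shows that $F_i(u,\eta_0)\to\min F_i(u,\cdot)$ as $\mu_i\downarrow0$. A closed convex function with a unique minimizer has compact sublevel sets, so $\eta_0\to y_i(u)$.

Property 1 holds because attained partial minimization preserves strict convexity. For property 2, a semialgebraic curve converges or escapes to infinity. If it converged to a point where every $c\in\mathcal C_i$ is positive, then $(z,a)$ would belong to $U_j$, contrary to the definition of $a$. ∎

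## B Curves and limits modulo two

### B.1 Definitions

A *$k$-chain* is a semialgebraic family of finite sets $S(v)\subset\mathbb R^N$, indexed by $v\in\mathbb R^k$, whose points have first $k$ coordinates equal to $v$. It may depend on further positive parameters. We add chains by symmetric difference, and identify chains that agree for almost all values of $v$ and the parameters.

Limits are taken separately for each $v$, as in Subsection 2.1. They are semialgebraic, because uniform finiteness makes parity first-order definable. They also respect the identification: a null semialgebraic set meets almost every line in the $\varepsilon$ direction in finitely many points.

Let $\xi_k$ belong to level $i$. Fix $\xi_1,\dots,\xi_{k-1}$ and all parameters, and write $t=\xi_k$. Apart from finitely many values of $t$, a $k$-chain becomes a disjoint union of finitely many smooth *branches* $\gamma$. Each is defined on an open interval and satisfies $\gamma_k(t)=t$.

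For a point $x$ and a vector $w$ with $w_k=1$, define

$$
q(x,w)=\max\Big\{0,\ \min\Big\{-\nabla g_i(x)^\top w,\ \frac1{\|w\|^2},\ \frac1{1+\|x\|^2},\ \min_{c\in\mathcal C_i}c(x)\Big\}\Big\}
$$

if every $c\in\mathcal C_i$ is positive at $x$, and $q(x,w)=0$ otherwise. The function $q$ is semialgebraic. It is also continuous, since the last term forces it to zero at the boundary. We use three operations:

- $R^\delta$ keeps the parts of the branches where $q(\gamma,\gamma')>\delta$.
- $\partial$ adds the finite endpoints of all branches modulo two.
- $C^\rho$ keeps the points where $c>\rho$ for all $c\in\mathcal C_i$.

Cutting a branch adds the same endpoint twice. Hence $\partial$ is independent of the subdivision, is additive, and ignores changes at finitely many $t$. In particular, it sends a sum of continuous semialgebraic arcs to the sum of their finite endpoints. All three operations are first-order definable, so

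$$\Psi=C^\rho\,\partial\,R^\delta$$

maps $k$-chains to $(k-1)$-chains with the additional parameters $\rho$ and $\delta$.

### B.2 Commutation, selection, and algebraic form

**Lemma B.1 (Commutation with limits).** *If a $k$-chain $S$ depends on a parameter $\varepsilon$ other than $\mu_i,\rho,\delta$, then*

$$\Psi\lim_\varepsilon S=\lim_\varepsilon\Psi S.$$

*The operation $C^\rho$ also commutes with limits in any parameter other than $\rho$.*

**Proof.** Fix the first $k-1$ coordinates and the remaining parameters of $S$, including $\mu_i$.

**(Analysis of $R^\delta$).** Apply cell decomposition with the order $(t,\varepsilon,x)$. All but finitely many $t$ have a neighborhood $I$ such that, over some rectangle $I\times(0,\varepsilon_0)$, the chain consists of disjoint smooth graphs $\gamma_j(t,\varepsilon)$. After excluding finitely many more $t$ and shrinking $I$, each graph either escapes to infinity for every $t\in I$, or converges pointwise to a smooth branch $\gamma_j(t,0)$. We may also assume that any two limit branches are identical or disjoint over $I$.

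The derivatives in $t$ also converge, except at finitely many $t$. To check this standard fact, let $e(t,\varepsilon)$ be a coordinate of $\gamma_j(t,\varepsilon)-\gamma_j(t,0)$. The limit of $\partial e/\partial t$ exists in $[-\infty,\infty]$ and is semialgebraic in $t$. If it is nonzero for infinitely many $t$, then, up to sign, it exceeds some $\kappa>0$ on an interval. By cell decomposition, $\partial e/\partial t>\kappa$ on a rectangle $[t_1,t_2]\times(0,\varepsilon_1)$ with $t_1<t_2$. This gives $e(t_2,\varepsilon)-e(t_1,\varepsilon)\ge\kappa(t_2-t_1)$, contradicting $e\to0$.

Consequently, $q(\gamma_j,\gamma_j')$ converges to its value on the limit branch. Unless $\delta$ equals one of these finitely many values, a converging point is kept for small $\varepsilon$ exactly when its limit branch has $q>\delta$. Points with the same limit are therefore kept or removed together. Escaping points contribute to neither side. Thus $R^\delta\lim_\varepsilon S=\lim_\varepsilon R^\delta S$ for almost every $(t,\delta)$.

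**(Analysis of $\partial$).** Fix $\delta$ and put $T=R^\delta S$. Apply cell decomposition with $\varepsilon$ first. For small $\varepsilon$, and apart from finitely many $t$, the chain $T$ consists of a fixed number of branches over intervals $(a_j(\varepsilon),b_j(\varepsilon))$, all semialgebraic in $\varepsilon$. Because $q>\delta$, these branches are uniformly bounded and uniformly Lipschitz.

If an interval shrinks to a point, the two endpoints of its branch have the same limit and cancel. Otherwise, the branch converges to a Lipschitz arc whose endpoints are the limits of its endpoints. The sum of these arcs is $\lim_\varepsilon T$. Additivity gives $\partial\lim_\varepsilon T=\lim_\varepsilon\partial T$.

**(Analysis of $C^\rho$).** A family of finite sets has finitely many limit points, including those that cancel. If $\rho$ differs from the value of every $c\in\mathcal C_i$ at each of them, a converging path is eventually kept exactly when its limit is kept.

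Combining the three identities by Fubini's theorem proves the lemma. ∎

**Lemma B.2 (Selection of the minimizer).** *For the curve $\gamma$ of Lemma A.2,*

$$\lim_\rho\lim_\delta\Psi\gamma=\{\gamma(t^*)\}.$$

**Proof.** Except at finitely many points, $q(\gamma,\gamma')$ is positive on $(a,t^*)$ and zero on $(t^*,b)$. Divide $(a,t^*)$ into finitely many open intervals on which $\gamma$ is smooth and $q(\gamma,\gamma')$ is positive and monotone. On each of them, $\{q>\delta\}$ is a subinterval that exhausts it as $\delta\downarrow0$.

It follows that $\lim_\delta\partial R^\delta\gamma$ is the sum of the finite endpoints of these pieces. The interior endpoints cancel because $\gamma$ is continuous. What remains is $\gamma(t^*)$, together with $\lim_{t\downarrow a}\gamma(t)$ if that limit is finite. By Lemma A.2, $C^\rho$ removes the latter point, and it keeps $\gamma(t^*)$ for small $\rho$. Finally, $C^\rho$ commutes with $\lim_\delta$ by Lemma B.1. ∎

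**Lemma B.3 (Correctness of Algorithm 1).** *If $Z$ and $Z'$ are the solution sets before and after Algorithm 1, then $\Psi Z=\lim_\varepsilon Z'$.*

**Proof.** Fix the first $k-1$ coordinates and all parameters except $\varepsilon$. The tangent to a branch of $Z$ is $W/J$. Hence the inequalities of Step 2 say exactly that $q>\delta$, and the system after that step defines $T=R^\delta Z$.

The set $T$ is a bounded smooth curve on which $t$ is a local coordinate. Each of its finitely many components is therefore a branch over a bounded open interval.

Let $P$ be the product in Step 3. At an endpoint of a component, the equations hold and every factor of $P$ is nonnegative. If all factors were positive, then $J\ne0$, and the implicit function theorem would extend the component. Thus $P$ is positive on each component and tends to zero at both ends.

By piecewise monotonicity, for small $\varepsilon$ the equation $P=\varepsilon$ has exactly two solutions on each component, one converging to each endpoint, and $dP/dt\ne0$ at both. By the Schur complement formula, the new Jacobian determinant is $J\,dP/dt$, so its inequality removes neither solution.

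Without the inequalities $c>\rho$, the limit of the new system is therefore $\partial T$. Including them gives $C^\rho\partial T$, by Lemma B.1. ∎

## C Complexity theory proofs

### C.1 Proof of Theorem 3.1

**(Representation).** Let $M_i$ be the chain on the right-hand side of the theorem. The initial system defines $M_L$. Suppose that the current system represents $M_i$, and consider the elimination of level $i$.

For $0\le j\le n_i$, define a chain with parameter $\mu_i$ by

$$
M_{i,j}(u,z)=\{Y_i(u,\eta_j(z))\}\quad\text{if }u\in\Omega_{i-1}^\circ\text{ and }z\in U_j,
$$

and by the empty set otherwise. Then $M_{i,n_i}=M_i$. If $M_{i,j}=\lim_\alpha Z$ and $j\ge1$, Lemmas B.2, B.1, and B.3 give, in turn,

$$
M_{i,j-1}=\lim_\rho\lim_\delta\Psi M_{i,j}
=\lim_\rho\lim_\delta\lim_\alpha\Psi Z
=\lim_\rho\lim_\delta\lim_\alpha\lim_\varepsilon Z'.
$$

Here Lemma B.1 is applied once for each entry of $\alpha$, which does not yet contain $\mu_i$. The resulting order is the one in Step 5 of Algorithm 1. Lemmas A.1 and A.2 then give $M_{i-1}=\lim_{\mu_i}M_{i,0}$, which is Step 2 of Algorithm 2. This completes the induction.

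**(Size).** There are three parameters per coordinate and one per level. Each call to Algorithm 1 adds $O(m)$ polynomials.

Let $\Delta$ be $md$ plus the sum of the degrees in the current system, counting the parameters as variables. The entries of $W$ have degree at most $\Delta$. The degrees added in Step 2 therefore sum to $O(\Delta)$, and the same holds for Steps 3 and 4. Each call multiplies $\Delta$ by at most an absolute constant, so $\Delta\le md\,2^{O(N)}$ throughout.

For the coefficients, let $\|p\|_1$ be the sum of the absolute values of the coefficients of $p$. This norm is submultiplicative, and every maximal minor of the Jacobian of $h$ has norm at most $\prod_a\deg(h_a)\|h_a\|_1$. Consider $N$ plus the sum of $1+\deg p+\log(1+\|p\|_1)$ over the input and the current system. By these bounds, each call multiplies this quantity by at most an absolute constant. Its initial value is $O(N+m(\tau+d\log(N+1)))$, which proves the claim. ∎

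### C.2 Proof of Theorem 3.2

We use the following result of Renegar [16, Part I, Theorem 1.2 and Section 4].

**Theorem C.1 (Renegar).** *Consider a first-order formula over $\mathbb R$ with a bounded number of quantifier blocks, $n\ge2$ variables in total, and $M\ge2$ integer polynomials of degree at most $D\ge2$ and bit length at most $b$. One can compute an equivalent quantifier-free formula with $(MD)^{n^{O(1)}}$ atoms, degrees $(MD)^{n^{O(1)}}$, and bit length $b(MD)^{n^{O(1)}}$. Apart from evaluations of the Boolean part of the formula on sign vectors, this takes work $b^{O(1)}(MD)^{n^{O(1)}}$ and parallel time $(n\log(bMD))^{O(1)}$. All realizable sign vectors of the polynomials can be listed within the same bounds.*

Call a list of polynomials in $O(N)$ variables *small* if its length and degrees are $(md)^{N^{O(1)}}$ and its bit length is $\tau(md)^{N^{O(1)}}$. A bounded number of successive applications of Theorem C.1 preserves smallness.

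Let $Z$ be the output of Algorithm 3, and fix a coordinate $Y_{i,\ell}$ of $Y_i$.

**(Reduction to counting).** Introduce a threshold $\theta$ and a new outermost parameter $\alpha_0$. For $\pi=(v,\theta,\alpha_0,\alpha)$, put

$$
K(\pi)=\{x\in Z(v;\alpha):\ \xi_\ell>\theta,\ \alpha_0\|x\|^2<1\},\qquad \nu(\pi)=|K(\pi)|.
$$

A limit preserves the parity of the number of points in a bounded open region, provided that no path converges to its boundary. This proviso holds for almost every $(\theta,\alpha_0)$. Applying this observation to each limit in Theorem 3.1 shows that $\lim_{\alpha_0}\lim_\alpha(\nu\bmod2)$ agrees almost everywhere with the indicator of

$$H=\{(v,\theta):\ v\in\Omega_i^\circ,\ \theta<Y_{i,\ell}(v)\}.$$

**(Counting with parameters).** Bézout's bound for nondegenerate solutions gives $\nu\le\Delta^N$. Two distinct points have the same image under $\lambda_s(x)=\sum_j s^{j-1}\xi_j$ for at most $N-1$ values of $s$. Consequently,

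$$\nu(\pi)=\max_{s\in\{1,\dots,N\Delta^{2N}\}}|\lambda_s(K(\pi))|.$$

For each $s$, eliminate $x$ from the statement "there is $x\in K(\pi)$ with $w=\lambda_s(x)$". Close the resulting list of polynomials in $(\pi,w)$ under differentiation in $w$. List its realizable sign vectors $\sigma$ that satisfy the quantifier-free formula.

Thom's lemma [2] states that a sign condition on a family of univariate polynomials closed under differentiation defines the empty set, a point, or an open interval. Since $K(\pi)$ is finite, each listed $\sigma$ is realized by at most one $w$ for a given $\pi$. Therefore

$$|\lambda_s(K(\pi))|=\#\{\sigma:\ \text{some }w\text{ realizes }\sigma\text{ at }\pi\}.$$

Eliminate $w$ separately for every pair $(s,\sigma)$, and collect all resulting polynomials in a list $\mathcal G$. This list is small, and the two displayed identities compute $\nu(\pi)$ from its signs at $\pi$.

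**(Removing the parameters).** Expand each member of $\mathcal G$ in the parameters $\alpha_0,\dots,\alpha_r$. Order the monomials by increasing power of $\alpha_r$, then of $\alpha_{r-1}$, and so on. At a fixed $(v,\theta)$, the iterated limit of the sign of the polynomial is the sign of its first nonzero coefficient, or zero if there is none.

The signs of these coefficients thus determine $\lim_{\alpha_0}\lim_\alpha(\nu\bmod2)$. Listing their realizable sign vectors gives a small description of a set $H'$ that differs from $H$ by a null set.

**(Recovering the exact graph).** The set $H$ is open, and its symmetric difference with $H'$ is nowhere dense. By Lemma A.1,

$$
\operatorname{cl}(\operatorname{int}H')=\operatorname{cl}H=\{(v,\theta):\ v\in\Omega_i,\ \theta\le Y_{i,\ell}(v)\}.
$$

For every $v\in\Omega_i$, the largest $\theta$ in this set is $Y_{i,\ell}(v)$. This defines the graph of $Y_{i,\ell}$ from $H'$ with a bounded number of quantifier blocks. Apply Theorem C.1 and take the conjunction over $\ell$.

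**(Time and space).** The computation consists of at most $N$ calls to Algorithm 1, followed by a bounded number of rounds of independent applications of Theorem C.1 and elementary operations on lists. All intermediate objects are small, which gives the time bound.

Polynomial sums, products, and derivatives, as well as counting and taking maxima, can be computed in parallel time polylogarithmic in these sizes. Determinants may be expanded into at most $N!$ terms. The total parallel time is therefore $(N\log(md\tau))^{O(1)}$. The standard simulation of uniform parallel time by space [5] gives the space bound. ∎

### C.3 Proof of Corollary 3.3

Assumption 3.1 is a conjunction of sentences with boundedly many quantifier blocks, so Theorem C.1 decides it in polynomial space.

The construction of the graph of $Y_i$ uses Assumption 3.2 only for levels $i+1,\dots,L$. Once those levels have been checked, we compute that graph and test convexity and unique solvability at level $i$. This again requires boundedly many blocks. Each graph is computed directly from the input, so the sizes do not compound.

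Finally, the graph of $Y_1$ gives an existential description of $\{\theta:\ F_1(x_1)\le\theta\text{ for some }x_1\in\Omega_1\}$. Eliminating the quantifier decides membership in this set. A finite endpoint of the set must be a root of one of the resulting nonzero polynomials. ∎

### C.4 Proof of Corollary 3.4

Fix $i\ge2$ and a positive integer $b$. Call $\delta>0$ *admissible* if, for all $x,x'\in\Omega_L$ with $x_{<i}=x'_{<i}=u$, the conditions

$$
\|x-Y_i(x_{\le i})\|\le\delta,\qquad \|x'-Y_{i-1}(u)\|\le\delta,\qquad f_i(x)\le f_i(x')+\delta
$$

imply $\|x-Y_{i-1}(u)\|\le2^{-b}$.

Every sufficiently small $\delta$ is admissible. Otherwise, compactness and continuity would give a second minimizer of $F_i(u,\cdot)$ for some $u$.

By Theorems 3.2 and C.1, the admissible set is described by univariate integer polynomials of bit length at most $B=(b+\tau)(md)^{N^{O(1)}}$. By Cauchy's bound, their nonzero roots have absolute value at least $1/(1+2^B)$. Hence all $\delta\le2^{-E(b+\tau)}$ are admissible, for a suitable $E=(md)^{N^{O(1)}}$.

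We now prove $\|\widetilde Y_i-Y_i\|\le2^{-b_i}$ by downward induction. The case $i=L$ is immediate. For the inductive step, take $b=b_{i-1}$, $\delta=2^{-b_i}$, $x=\widetilde Y_{i-1}(u)$, and $x'=\widetilde Y_i(u,y_i(u))$. The first two conditions hold by induction, and the third holds by the choice of $\widetilde y_i$.

The recurrence can be satisfied with $b_L\le(2E)^L(b_1+\tau)$. Since $L\le N$, the last assertion follows. ∎

## D Linear-quadratic proofs

### D.1 Proof of Theorem 4.1(a)

Substitute the given $x_1$, so that all remaining variables belong to convex levels. No barriers or limits are needed.

Redefine $\eta_j$ by minimizing $F_i(u,\cdot)$ over the closed fibers of the polyhedron $X_i(u)$. For $z\in U_{j-1}$, the next coordinate $t$ ranges over a closed interval with nonempty interior. The map $t\mapsto\eta_j(z,t)$ is continuous on this interval. Indeed, convex combinations provide feasible approximations in nearby fibers, and compact sublevel sets and uniqueness then apply as in Lemma A.2.

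Let $R$ keep the parts of a curve along which $f_i$ has negative derivative. Let $Q$ keep a point if there is no direction in the coordinates $\xi_k,\dots,\xi_{k_i}$ that decreases $t=\xi_k$ without decreasing any constraint of $\mathcal C_i$ that vanishes at the point. On the true response curve $\gamma$, the operation $Q\partial$ returns the left endpoint if there is one, and nothing otherwise. Strict convexity therefore gives

$$\{\gamma(t^*)\}=\partial R\gamma+Q\partial\gamma. \tag{D.1}$$

This includes the cases where $t^*$ is an endpoint. Both operations on the right are additive.

Call the graph of an affine map over an open polyhedron a *cell*. The initial chain is one cell. Applying $R$ to a cell adds one affine inequality, since $f_i$ is quadratic.

To apply $\partial$, write the inequalities involving $t$ as lower and upper bounds, and delete duplicates of each kind. For each remaining bound, set $t$ equal to it and substitute into the other inequalities. The resulting cells sum to the boundary almost everywhere. On each of them, the set of vanishing constraints is constant almost everywhere. Hence $Q$ keeps or deletes the whole cell, according to a linear program in the input coefficients.

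Applying (D.1) to all coordinates expresses the response as a sum modulo two of at most $(2(m+N))^N$ terms. Each term is a point or is empty. It is computed from its sequence of choices with polynomially many rational operations and comparisons. These can be simulated with a PosSLP oracle by keeping circuits for numerators and denominators.

The specified coordinate is positive exactly when an odd number of choice sequences produce a point where it is positive. This proves membership in $\oplus\mathrm P^{\mathrm{PosSLP}}$, which lies in CH because PosSLP does. ∎

### D.2 Proof of Theorem 4.1(b)

Represent the Boolean variables by the signs of $t_1,\dots,t_n\in[-1,1]$. Give a literal the value $(t_j)_+$ or $(-t_j)_+$, according to its polarity. Let $w$ be the minimum of all $|t_j|$ and, over all clauses, of the largest literal value in the clause. If the formula is unsatisfiable, then $w=0$. If its only solution is $a\in\{-1,1\}^n$, then

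$$w=\big(\min_j a_jt_j\big)_+ .$$

A circuit of linear size computes $w$ and all $|t_j|$, using gates $z=\lambda$ and $z=\lambda_+$, where $\lambda$ is a linear form in earlier quantities. Make each gate a level placed below its inputs, with objective $(z-\lambda)^2$ and, for the second type, the constraint $z\ge0$.

Above these levels place $t_1,\dots,t_n$, in that order, with a dummy UL on top. Give $t_j$ the objective

$$t_j^2+2|t_j|-4w.$$

This is quadratic, because $|t_j|$ and $w$ stand for gate variables.

In the unsatisfiable case, each of these reduced objectives is $t_j^2+2|t_j|$, and $w=0$.

In the satisfiable case, put $w_0=1$ and $w_j=(\min_{l\le j}a_lt_l)_+$. Suppose that $w=w_j$ after all later levels have reacted, as is true for $j=n$. With $s=a_jt_j$, the reduced objective of $t_j$ is

$$
s^2+2|s|-4\min\{w_{j-1},s_+\}=s^2+2|s-w_{j-1}|-2w_{j-1}.
$$

It is 1-strongly convex. Since $0\le w_{j-1}\le1$, its minimizer is $s=w_{j-1}$, after which $w=w_{j-1}$. By induction, the final value of $w$ is $1$. Thus $w>0$ exactly when the formula is satisfiable. ∎

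### D.3 Proof of Theorem 4.1(c)

Without constraints, all responses are affine. Eliminating the coordinates from last to first takes polynomially many rational operations. No branching is needed, because strict convexity makes every pivot positive. The sign of the answer is the sign of the product of its numerator and denominator, which is one PosSLP instance.

Conversely, we build a hierarchy from the bottom up, placing each new level above the existing ones. A *register holding $a$* is a pair $(t,w)$, where $t$ has not yet been assigned to a level and $w$ has response $at$. Different registers have different first variables. The following operations consume their input registers.

- **Creation.** For new $t,w$, assign $w$ the objective $(w-t)^2$. The pair holds $1$.
- **Product.** Given $(t,w)$ and $(t',w')$, assign $t'$ the objective $(t'-w)^2$. Then $(t,w')$ holds the product.
- **Sum or difference.** Assign $t'$ the objective $(t'-t)^2$, and then assign a new $w''$ the objective $(w''-w\mp w')^2$. The pair $(t,w'')$ holds the result.
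- **Copy.** Let $(t,w)$ hold $a$, and take new variables $t',s,w'$. Assign $t$ the objective $(t-t'+w')^2-2sw$, which gives $t=t'-w'+as$. Then assign $w'$ the objective $(t-t')^2$, which gives $w'=as$ and $t=t'$. Both $(t',w)$ and $(s,w')$ now hold $a$.

Every reduced objective has second derivative $2$ in its own variable. Any arithmetic circuit can thus be simulated with linearly many levels. Give all unassigned variables to the UL and fix them at $1$. The second variable of the output register then equals the value of the circuit. ∎
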